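# A SHORT PROOF OF THE FREQUENCY TEST FOR LOCAL STABILITY OF STATIONARY EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pęski and Szentes test the stability of a stationary equilibrium of a large population dynamic game by the eigenvalues of matrices $K(\omega)$, one for each frequency. We give a short, complete proof of their test under their assumptions. The best response dynamic and the learning dynamic are both reduced to one forced linear equation, which yields stability as well as instability. One clause of the original statement, instability of learning at every revision rate, is false. We give a counterexample and prove the clause for rare revisions.

## 1. INTRODUCTION

In a static game, the local behavior of best response dynamics can be read from the Jacobian of the best response function. In a dynamic game, players revise plans for the entire future, and the Jacobian acts on a space of paths. Pęski and Szentes (2013, henceforth PS) found that it suffices to evaluate it on sine waves. Their main result (Theorem 2, whose learning part is restated as Theorem 3) describes stability in terms of the resulting matrices $K(\omega)$.

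The difficulty is that the Jacobian is a convolution only at dates far from the present, and the present moves. PS use eighteen lemmas. They prove a second-order envelope theorem, obtain decay in $L^2$, transfer it to the sup norm by localization, and run a simultaneous induction on several inequalities for each dynamic. Their draft leaves the proof of best response instability blank and omits details for learning instability. We know of no later proof.

Our proof has five lemmas and rests on three observations. First, one can linearize the Bellman equation directly, so no envelope theorem is needed. Second, $K$ is a rational function, so partial fractions locate the spectrum in the sup norm. Third, under either dynamic the average plan stays close to the solution of

$$\dot h=\lambda(Bf-h),$$

where $\lambda$ is the revision rate, $B$ is the linearized best response, and $f$ is the average prediction. Up to a small error, $f$ equals $h$ under the best response dynamic and the time average of $h$ under learning.

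Two corrections to PS are needed. Their formula (6.1) has a sign misprint, described in Section 4. Also, the last sentence of their Theorem 2 asserts instability of learning for every $\lambda$, while their Theorem 3 asserts it for small $\lambda$. Section 3 refutes the former. We prove the latter and all the other assertions of both theorems.

The model, the test, and the idea that rare revisions make the present negligible are due to PS. The weighted estimates are Perron's (1930) method; see Daleckii and Krein (1974). Lemma 1 is the elementary rational case of Wiener's (1932) lemma. The logarithmic clock for least squares learning goes back to Ljung (1977) and Marcet and Sargent (1989). Auclert, Rognlie and Straub (2023) use asymptotically translation-invariant Jacobians to study determinacy. Briani and Cardaliaguet (2018) and Neumann (2020) prove local convergence of other learning rules in mean field games.

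Section 2 recalls the model, Section 3 gives the example, and Section 4 defines $K$. Sections 5 and 6 state the theorems and outline the arguments. Complete proofs are in the Appendix.

## 2. MODEL

**2.1. Dynamic game.** A unit mass of agents discounts at rate $r>0$. Actions lie in a Euclidean space $A$ and types in a finite set $\Theta$. An agent with action and type $(a,\theta)$ who faces $(a',\phi)$ has flow payoff $g(a,\theta,a',\phi)$ and transition rates $\gamma(a,\theta,a',\phi)\in\mathbb R^\Theta$. The coordinates of $\gamma$ sum to zero, and those other than $\theta$ are nonnegative. Both functions are bounded and $C^2$, with bounded derivatives.

Let $\Phi$ be the span of the values of $\gamma$. Attainable type distributions differ by elements of $\Phi$. For $\alpha,\alpha'\in\mathcal A=A^\Theta$ and $v,v',V\in\mathbb R^\Theta$, put

$$F(\alpha,v,\alpha',v')=\sum_{\theta,\phi}\gamma(\alpha(\theta),\theta,\alpha'(\phi),\phi)\,v(\theta)v'(\phi),$$

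$$H(\alpha,V,\alpha',v')(\theta)=\sum_\phi (g+V\cdot\gamma)(\alpha(\theta),\theta,\alpha'(\phi),\phi)\,v'(\phi).$$

**2.2. Strategies and best responses.** A strategy, or *plan*, is a bounded continuous path in $\mathcal A$. Agents belong to cohorts $c$, distributed according to a probability $\mu$, and a profile $w$ gives each cohort a plan. The norm $\|\cdot\|$ takes the supremum over dates and then the $L^2(\mu)$ norm over cohorts, whenever these variables are present. Profiles have finite norm. A superscript $E$ denotes the average over cohorts.

An *environment* $(w,v)$ is a profile together with type distributions that solve

$$\dot v_{ct}=\int F(w_{ct},v_{ct},w_{c't},v_{c't})\,d\mu(c').\tag{2.1}$$

By standard dynamic programming, the value function is the bounded solution of

$$rV_t-\dot V_t=\sup_\alpha\int H(\alpha,V_t,w_{ct},v_{ct})\,d\mu(c),\tag{2.2}$$

coordinate by coordinate. A plan $b$ is a best response if and only if it attains the supremum at every date and type. As in PS, each environment is assumed to have a unique best response.

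Fix a stationary equilibrium $(\alpha^*,v^*)$ with value $V^*$. Translating the actions of each type, we take $\alpha^*=0$.

**2.3. Revision dynamics.** The state at date $\tau$ consists of plans $w^\tau=(w^\tau_{ct})_{t\ge\tau}$, indexed by calendar time, and distributions $v^\tau$. The distributions follow (2.1) under the realized actions $w^\tau_{c\tau}$. Agents revise at independent Poisson times with rate $\lambda$, and cohorts are subdivided by revision history.

An agent who revises at date $u$ adopts the best response $b^u$ to the environment generated by $v^u$ and a predicted profile $w^{P,u}$.

- In the *best response dynamic*, $w^{P,u}=w^u$.
- In the *learning dynamic*, a finite set $\Omega\subset\mathbb R_+$ containing $0$ is given. Let $\mathcal T$ be the space of $\mathcal A$-valued combinations of $\cos2\pi\omega t$ and $\sin 2\pi\omega t$, $\omega\in\Omega$. Then $w_c^{P,u}\in\mathcal T$ is the least squares fit to the realized actions of cohort $c$ on $[0,u]$.

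Like PS, we treat the existence and continuation of paths as part of the model. The average plan $x^\tau=(w^\tau)^E$ and the norm of the profile satisfy

$$x^\tau_t=e^{-\lambda\tau}x^0_t+\int_0^\tau\lambda e^{-\lambda(\tau-u)}b^u_t\,du,\tag{2.3}$$

$$\|w^\tau\|^2=e^{-\lambda\tau}\Big\|\sup_{t\ge\tau}|w^0_t|\Big\|^2+\int_0^\tau\lambda e^{-\lambda(\tau-u)}\sup_{t\ge\tau}|b^u_t|^2\,du.\tag{2.4}$$

Put $d(\tau)=\|w^\tau\|+\|v^\tau-v^*\|$. The equilibrium is *stable* if $d(\tau)\to0$ on every path with $d(0)$ small enough. It is *unstable* if, for some $\eta>0$, paths with arbitrarily small $d(0)$ reach $d(\tau)\ge\eta$. The prefixes $\lambda$ and $(\Omega,\lambda)$ refer to the two dynamics.

## 3. EXAMPLE

Let $A=\mathbb R^2$, identified with $\mathbb C$. Let $\Theta=\{-1,1\}^2$ and $Z=\frac32+i$. Coordinate $j$ of an agent's type changes sign at rate $(1-\theta_j\sin a'_j)/2$, and

$$g(a,\theta,a',\phi)=-\sum_{j=1,2}\big(3\tanh(a_j/3)-(Z\phi)_j\big)^2 .$$

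An agent cannot affect her own transitions. If $m_t$ is the mean type, her unique best response therefore solves $3\tanh(b_{t,j}/3)=(Zm_t)_j$. It is bounded because $|Zm_t|\le\sqrt{13/2}<3$.

Action $0$ and the uniform distribution form a stationary equilibrium. In the notation of Section 4, $J_1=-2I$, $F_4=0$ on $\Phi$, and $F_2$ generates an irreducible chain. Thus the hypotheses of both theorems below hold.

To first order, $b=Zm$ and $\dot m=y-m$, where $y$ is the average action. A constant perturbation $y$ draws the long-run response $Zy$, so $K(0)$ has the unstable eigenvalue $Z-1=\frac12+i$.

**Proposition 1.** *This equilibrium is not $(\Omega,\lambda)$-unstable for $\Omega=\{0\}$ and $\lambda=1$.*

The reason is that frequent revisers react to the observed type distribution as well as to the forecast. The proof is in Appendix G.

## 4. CONSTANTS

Let $J(\alpha,V,\alpha',v')\in\mathcal A$ collect the gradients of the coordinates $H(\theta)$ with respect to $\alpha(\theta)$. Write $F_k,H_k,J_k$ for the derivatives in the $k$th argument at the equilibrium, with distributions varying in $\Phi$. In the notation of PS,

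$$M^*_{AA}=J_1,\qquad \Gamma^*=F_2,\qquad\Gamma^*_{+\Theta}=F_2+F_4 .$$

Optimality gives $H_1=0$. The matrix $H_2$ is a Markov generator.

A matrix is *stable* if all its eigenvalues have negative real parts, and *unstable* if one has a positive real part. A family is *uniformly stable* if the real parts have a common negative upper bound. Throughout, we assume:

**(H)** $M^*_{AA}$ is negative definite, and $\Gamma^*$ and $\Gamma^*_{+\Theta}$ are stable.

Linearizing (2.1), (2.2) and the first-order condition gives

$$\begin{aligned}\dot m&=\Gamma^*_{+\Theta}m+(F_1+F_3)x,\\ rU-\dot U&=H_2U+H_3x+H_4m,\\ 0&=J_1b+J_2U+J_3x+J_4m.\end{aligned}\tag{4.1}$$

For bounded continuous $x:\mathbb R\to\mathcal A$, this system has exactly one bounded solution: solve forward for $m$, backward for $U$, and then for $b$. Write $b=Bx$. The operator $B$ is a matrix plus convolution with an integrable kernel. On waves $e^{st}$ with $s$ imaginary, it acts as the matrix

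$$R(s)=-J_1^{-1}\big[J_3+J_4P(s)+J_2(r-s-H_2)^{-1}(H_3+H_4P(s))\big],$$

where $P(s)=(s-\Gamma^*_{+\Theta})^{-1}(F_1+F_3)$. Define

$$K(\omega)=R(2\pi i\omega)-I,\qquad K(\infty)=\lim_{|\omega|\to\infty}K(\omega).$$

This is the family that PS characterize in their (6.5) and (6.10), up to the immaterial change $\omega\mapsto-\omega$. Their display (6.1) gives $2\pi i\omega$ the same sign in both resolvents. The signs must be opposite, because distributions depend on the past and values on the future.

## 5. STABILITY UNDER THE BEST RESPONSE DYNAMIC

**Theorem 1.** *Assume (H). If $\{K(\omega):\omega\in\mathbb R\}$ is uniformly stable, the equilibrium is $\lambda$-stable for all sufficiently small $\lambda$. If some $K(\omega)$ is unstable, the equilibrium is $\lambda$-unstable for every $\lambda>0$.*

**5.1. Outline of the proof: sufficiency.** At date $t$, a plan adopted at date $u$ differs from the output of $B$ by a small nonlinear term and a boundary term of relative size $e^{-\rho(t-u)}$. Averaging over revision dates makes the boundary term small too. The average plan then solves a stable linear equation with a small forcing term.

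**5.2. Outline of the proof: necessity.** In infinite dimensions, linear instability need not imply instability when there is no spectral gap and the map is only $C^1$. See Gallay, Texier and Zumbrun (2017) and Rodrigues and Solà-Morales (2019). We obtain a gap by starting from a sine wave and looking at the distant future. There the plans are periodic and the boundary term vanishes for every $\lambda$. On periodic functions, $B$ has countable spectrum.

## 6. STABILITY UNDER THE LEARNING DYNAMIC

**Theorem 2.** *Assume (H). If $K(\omega)$ is stable for every $\omega\in\Omega$, the equilibrium is $(\Omega,\lambda)$-stable for all sufficiently small $\lambda$. If $K(\omega)$ is unstable for some $\omega\in\Omega$, the equilibrium is $(\Omega,\lambda)$-unstable for all sufficiently small $\lambda$.*

**6.1. Outline of the proof.** The average action is close to a trigonometric polynomial whose coefficients move at speed $O(\lambda)$. One integration by parts shows that the regression recovers the time average of these coefficients. The estimates used for Theorem 1 then apply on a logarithmic clock.

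## 7. CONCLUSIONS

The two dynamics lead to the same linear equation and differ in the function space and the clock. Rare revisions serve to suppress the influence of the present. They are unnecessary for best response instability, which can be detected in the distant future. They cannot be dispensed with for learning instability.

## APPENDIX A. LINEAR PRELIMINARIES

Constants $C$ may change from line to line. They do not depend on the path, the horizon, $\lambda$, or the small parameters $\delta,\eta,\epsilon$. Spectra refer to complexified spaces.

We use two textbook facts about a bounded operator $Q$ (Daleckii and Krein, 1974, Chapter I). If its spectrum lies in $\operatorname{Re}z<0$, then $\|e^{tQ}\|$ decays exponentially. A partition of its spectrum into two closed sets gives complementary bounded projections that commute with $Q$, and the restrictions of $Q$ to their ranges have those spectra.

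**A.1. The spectrum of $B$.** Let $X$ be one of the following $B$-invariant spaces of functions $\mathbb R\to\mathcal A$, with the sup norm.

| Space $X$ | Frequencies $\Lambda$ |
|---|---|
| bounded continuous functions | $\mathbb R\cup\{\infty\}$ |
| continuous $L$-periodic functions | $L^{-1}\mathbb Z\cup\{\infty\}$ |
| $\mathcal T$ | $\pm\Omega$ |

**Lemma 1.** *Every point in the spectrum of $B-I$ on $X$ is an eigenvalue of $K(\omega)$ for some $\omega\in\Lambda$.*

*Proof.* On $\mathcal T$, the operator is block diagonal with blocks $K(\omega)$.

In the other two cases, let $D=d/dt$. For $\zeta\notin2\pi i\Lambda$, the equation $(D-\zeta)y=x$ has a unique solution in $X$, which depends boundedly on $x$. Consider rational matrices with no pole in $2\pi i\Lambda$, including at infinity. Expand such a matrix in partial fractions and replace each $(s-\zeta)^{-1}$ by $(D-\zeta)^{-1}$. The result is a bounded operator. This substitution preserves products, by the resolvent identity, and it takes $R$ to $B$.

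If $z$ is not an eigenvalue of any $K(\omega)$, $\omega\in\Lambda$, then $(z+1-R(s))^{-1}$ is such a matrix. Its image is the inverse of $z+1-B$. ∎

Suppose that $K(\omega)$ is unstable, and that $X$ is the second or third space with $\omega\in\Lambda$ finite. Take a left eigenvector $\ell_0$ of $R(2\pi i\omega)$ whose eigenvalue $\nu$ has $\operatorname{Re}\nu>1$. Take a real unit vector $a$ with $\ell_0a\ne0$, and put

$$\xi_t=a\cos2\pi\omega t,\qquad \ell x=\lim_{T\to\infty}\frac1T\int_0^Te^{-2\pi i\omega t}\ell_0x_t\,dt.\tag{A.1}$$

Then $\ell B=\nu\ell$ and $\ell\xi\neq0$. The spectrum of $B-I$ is countable by Lemma 1, so it misses the line $\operatorname{Re}z=\beta$ for some $\beta\in(0,\operatorname{Re}\nu-1)$. We call this the *unstable case*.

In the *stable case*, the family $\{K(\omega):\omega\in\Lambda\}$ is uniformly stable. We then fix $\beta\in[-\frac14,0)$ such that the spectrum lies in $\operatorname{Re}z<\beta$.

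**A.2. The reduced equation.** Consider, in $X$,

$$h'(\sigma)=B\,\mathcal Mh(\sigma)-h(\sigma)+q(\sigma),\tag{A.2}$$

where the operator $\mathcal M$ and a weight $\psi$ are given by

$$\begin{aligned}&\text{best response:}&\mathcal Mh(\sigma)&=h(\sigma),&\psi(\sigma)&=e^{\beta\sigma};\\ &\text{learning:}&\mathcal Mh(\sigma)&=\frac1\sigma\int_0^\sigma h,&\psi(\sigma)&=(1+\sigma)^\beta .\end{aligned}$$

Write $|h|_\psi=\sup\|h(\sigma)\|/\psi(\sigma)$ over the interval under consideration. Since $\beta\ge-\frac14$,

$$\psi(s)\le e^{(\sigma-s)/4}\psi(\sigma)\quad(s\le\sigma),\qquad\mathcal M\psi\le\tfrac43\psi.\tag{A.3}$$

**Lemma 2.** *Let $h,q$ be bounded and satisfy (A.2), on a finite interval $[0,T]$ in the stable case and on $[0,\infty)$ in the unstable case.*

*(a) In both cases, $|h|_\psi\le C(\|h(0)\|+|q|_\psi)$.*

*(b) In the unstable case, $|\ell h(0)|\le\int_0^\infty W\|q\|\,d\sigma$ for a fixed function $W\ge0$ with $\int_0^\infty W\psi<\infty$.*

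*Proof for best response.* Put $Q=B-I$. Let $\Pi_-$ and $\Pi_+$ be the projections for the spectrum to the left and right of $\operatorname{Re}z=\beta$. In the stable case $\Pi_+=0$. Variation of constants gives

$$h(\sigma)=e^{\sigma Q}\Pi_-h(0)+\int_0^\sigma e^{(\sigma-s)Q}\Pi_-q(s)\,ds-\int_\sigma^\infty e^{(\sigma-s)Q}\Pi_+q(s)\,ds.$$

After multiplication by $e^{-\beta(\sigma-s)}$, both kernels decay exponentially in $|\sigma-s|$. This proves (a). For (b), integrate $(\ell h)'=(\nu-1)\ell h+\ell q$ to obtain $\ell h(0)=-\int_0^\infty e^{-(\nu-1)\sigma}\ell q\,d\sigma$.

*Proof for learning.* Put

$$z=\frac{h+\sigma\mathcal Mh}{1+\sigma},\qquad\tilde q=q+\frac{B(\mathcal Mh-h)}{1+\sigma}.$$

Then $z(0)=h(0)$, and

$$(1+\sigma)z'=Qz+\tilde q,\qquad h'=Bz-h+\tilde q.$$

On the clock $\log(1+\sigma)$, the first equation is the one just treated, so it bounds $|z|_\psi$. The second equation and (A.3) then give $|h|_\psi\le C(\|h(0)\|+|\tilde q|_\psi)$.

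For $\sigma\ge\sigma_1$ we have $\|\tilde q-q\|\le C\sigma_1^{-1}|h|_\psi\,\psi$. Fix $\sigma_1$ so large that this term is absorbed by the left side. On $[0,\sigma_1]$, Gronwall's inequality applied to (A.2) bounds $h$, and hence $\tilde q$, by $C(\|h(0)\|+|q|_\psi)$. This proves (a).

For (b), let $Y(s)$ and $\hat q(s)$, $s>0$, be the Laplace transforms of $\ell\mathcal Mh$ and $\ell q$. The transform of $\ell h$ is $-sY'$, so

$$-s(s+1)Y'-\nu Y=\ell h(0)+\hat q.$$

With $k(s)=(s/(s+1))^\nu$, this reads $-\nu(kY)'=k'\,(\ell h(0)+\hat q)$. Since $|Y|=O(1/s)$ and $\operatorname{Re}\nu>1$, the product $kY$ vanishes at $0$ and at $\infty$. Hence $\ell h(0)=-\int_0^\infty k'\hat q\,ds$. We may take

$$W(\sigma)=\|\ell\|\int_0^\infty|k'(s)|e^{-s\sigma}ds\le C(1+\sigma)^{-\operatorname{Re}\nu}.\qquad∎$$

## APPENDIX B. TYPE DISTRIBUTIONS AND CONTINUITY OF BEST RESPONSES

Since $g$ and $\gamma$ are bounded and Lipschitz, the effect of a change $z$ in the population's actions is controlled by $\|z\|_\wedge=\|\min(1,|z|)\|$. The *size* of an environment is $\|v_0-v^*\|+\sup_t\|w_t\|_\wedge$.

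A pair of environments $(w,v),(w',v')$ is *$\eta$-small* if both sizes are at most $\eta$ and $|w'_{ct}|\le\eta$ for all $c,t$. We write $\Delta$ for differences between them. The second environment will be the equilibrium, except once in Appendix E.2.

The operator $\mathcal Lz=F_2z+F_4z^E$ on $L^2(\mu;\Phi)$ acts as $\Gamma^*$ on functions with mean zero and as $\Gamma^*_{+\Theta}$ on constants. We can therefore fix $\rho>0$ such that $e^{t\mathcal L}$ and $e^{t(H_2-r)}$ have norms at most $Ce^{-2\rho t}$.

**Lemma 3.** *(a) If $\eta$ is small enough, every $\eta$-small pair satisfies*

$$\|\Delta v_t\|\le Ce^{-\rho t}\|\Delta v_0\|+C\sup_{s\le t}e^{-\rho(t-s)}\|\Delta w_s\|_\wedge.$$

*Here the actions need only be measurable, and small up to date $t$.*

*(b) As the size of an environment tends to zero, $\|V-V^*\|\to0$ and $\|b\|\to0$.*

*Proof.* (a) In (2.1), first replace $w$ by $w'$, and then use the bilinearity of $F$ in the distributions. This gives

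$$\|\Delta\dot v_t-\mathcal L\Delta v_t\|\le C\|\Delta w_t\|_\wedge+C\big(\eta+\|v_t-v^*\|+\|v'_t-v^*\|\big)\|\Delta v_t\|.$$

As long as the bracket is small, variation of constants and Gronwall's inequality give the claim. Apply this first to each environment paired with the equilibrium. By continuity, $\|v_t-v^*\|$ and $\|v'_t-v^*\|$ stay below $C\eta$. So the bracket is always small.

(b) Let the size be $\eta$. By Dynkin's formula, the payoff of a plan minus $V^*$ is the expected discounted integral of $\int H(\cdot,V^*,w_{ct},v_{ct})d\mu-rV^*$. By (a), the integrand is at most $C\eta$ for every action, and at least $-C\eta$ for action $0$. Hence $\|V-V^*\|\le C\eta$.

Fix a type, and let $\mathcal H_t(a)$ be its objective in (2.2). It is uniformly within $C\eta$ of the equilibrium objective $\mathcal H^*$, whose only maximizer is $0$ by uniqueness of best responses. The Hessians also converge as $\eta\to0$, uniformly in $t$ and locally uniformly in $a$. Take any small closed ball around $0$. For small $\eta$, each $\mathcal H_t$ is strictly concave on the ball, and is lower on its boundary than at $0$. We show that $b_t$ lies in the ball.

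Suppose first that $w$ vanishes after some date. Then $\mathcal H_t\to\mathcal H^*$ as $t\to\infty$, by (a) and the bound on $V$. Since $b$ is bounded, $b_t\to0$. Since $b$ is continuous and never meets the boundary, it is always inside the ball.

For general $w$, cut it off continuously after date $T$. This changes $V_t$ by $O(e^{-r(T-t)})$. Letting $T\to\infty$ shows that $\mathcal H_t$ still attains its global maximum in the ball. The maximizer in the ball is unique, hence continuous in $t$. These maximizers form a best response, which must be $b$. ∎

## APPENDIX C. LINEARIZATION OF THE BEST RESPONSE

Write $[y]_t=\sup_{s\ge0}e^{-\rho|t-s|}\|y_s\|$. The term $j$ below is needed only for learning.

**Lemma 4.** *For each $\delta>0$ there is $\eta>0$ with the following property. Take an $\eta$-small pair with $\Delta w=z+j$, where $z$ and $j$ are profiles and $\iota=\sup_t\|j_t\|_\wedge\le\eta$. Let $x$ be any bounded continuous extension of $z^E$ to $\mathbb R$. Then, for $t\ge0$,*

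$$|\Delta b_t|\le C\big([z]_t+\iota+e^{-\rho t}\|\Delta v_0\|\big),\tag{C.1}$$

$$|\Delta b_t-(Bx)_t|\le\delta[z]_t+C\iota+Ce^{-\rho t}\big(\|\Delta v_0\|+\|x\|\big).\tag{C.2}$$

*Proof.* Convolution with a kernel of order $e^{-2\rho|s|}$ is bounded in $[\cdot]_t$, uniformly in $t$. Solving the three equations in order, we see that a bounded solution of (4.1) on $[0,\infty)$ with additive errors $q$ satisfies

$$[m]_t+[U]_t+[b]_t\le C\big(e^{-\rho t}|m_0|+[x]_t+[q]_t\big).\tag{C.3}$$

Now subtract the two versions of the averaged equation (2.1), of (2.2), and of the first-order condition $\int J\,d\mu=0$. We claim that $((\Delta v)^E,\Delta V,\Delta b)$ solves (4.1) with input $z^E$ and errors

$$|q_s|\le\delta'\big(\|z_s\|+\|\Delta v_s\|+|\Delta V_s|+|\Delta b_s|\big)+C\iota,\tag{C.4}$$

where $\delta'\to0$ as $\eta\to0$.

Indeed, deleting $j$ from $w$ changes each equation by at most $C\iota$. Apply the mean value theorem to the remaining differences, recalling that $H_1=0$. The derivatives of $F,H,J$ along the relevant segments are bounded. By Lemma 3, they converge in measure to their equilibrium values as $\eta\to0$, uniformly in $s$. They therefore converge in $L^2$, and the Cauchy–Schwarz inequality gives (C.4).

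Lemma 3(a) bounds $[\Delta v]_t$ by the right side of (C.1). Insert (C.4) into (C.3) and absorb $\delta'([\Delta V]_t+[\Delta b]_t)$. This gives the same bound for $[\Delta V]_t+[\Delta b]_t$, which proves (C.1). It also gives

$$[q]_t\le C\delta'\big([z]_t+e^{-\rho t}\|\Delta v_0\|\big)+C\iota.$$

Finally, subtract the exact solution of (4.1) on $\mathbb R$ with input $x$. The difference has input $0$, errors $q$, and $|m_0|\le\|\Delta v_0\|+C\|x\|$. A second use of (C.3) gives (C.2). ∎

## APPENDIX D. AN ESTIMATE FOR BOTH DYNAMICS

**D.1. The regression.** Let $\varphi_t$ be the vector with entries $1$, $\sqrt2\cos2\pi\omega t$ and $\sqrt2\sin2\pi\omega t$, for $\omega\in\Omega\setminus\{0\}$. The matrix $G_\tau=\int_0^\tau\varphi_s\varphi_s^\top ds$ is positive definite for $\tau>0$, and $G_\tau-\tau I$ is bounded. Hence the fit to a path $y$ has coefficients

$$\Big(\int_0^\tau y_s\varphi_s^\top ds\Big)G_\tau^{-1},\qquad\text{where }\|G_\tau^{-1}\|\le C/\tau\text{ for }\tau\ge1.\tag{D.1}$$

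Near date $0$ the regression is ill-conditioned, and the plans adopted then may be large. In the learning dynamic we therefore *trim* the path. We replace $b^u$ by $0$ for $u<1$ in all plans and realized actions, and recompute the forecasts. We keep the true distributions, and the true $b^u$ for $u\ge1$. In Appendices D and F, the symbols $w^\tau,w^{P,\tau},x^\tau,b^u,d$ refer to the trimmed path.

Let $\iota(\tau)$ be the larger of the values of $\sup_t\|\cdot\|_\wedge$ on the parts removed from $w^\tau$ and from $w^{P,\tau}$. Then

$$\iota\le\sqrt\lambda,\qquad\iota(\tau)\to0.\tag{D.2}$$

The bound holds because at most a mass $\lambda$ revises before date $1$. For the limit, note that the removed actions of almost every cohort are bounded and eventually zero. Its removed forecast tends to zero by (D.1), and bounded convergence applies.

By (2.4), trimming changes $d(\tau)$ by $O(e^{-\lambda\tau/2})$ on each path, so it does not affect convergence. In the best response dynamic nothing is trimmed, and $\iota=0$.

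**D.2. The average plan.** Let $f^u$ be a bounded continuous function on $\mathbb R$ that equals the average prediction at dates $t\ge u$. Under learning, take the average forecast itself for $u\ge1$, and $f^u=0$ for $u<1$. Let $h$ solve

$$\dot h^\tau=\lambda(Bf^\tau-h^\tau).\tag{D.3}$$

On the clock $\sigma=\lambda\tau$, this is (A.2) with $q=B(f-\mathcal Mh)$. Accordingly, $|\cdot|_\psi$ now uses the weight $\psi(\lambda\tau)$. It is taken over a finite interval $[0,T]$ in the stable case and over $[0,\infty)$ in the unstable case. Put

$$\epsilon_0=d(0)+\|h^0\|,\qquad S=\epsilon_0+|f|_\psi.$$

**Lemma 5.** *For each small $\delta>0$ there is $\eta\in(0,\delta]$ such that, if $\lambda\le\eta^2$ and $d\le\eta$ on the interval, then*

$$|d|_\psi\le C(S+|\iota|_\psi),\tag{D.4}$$

$$|x^\tau_t-h^\tau_t|\le e^{-\lambda\tau}|x^0_t-h^0_t|+C(\delta S+|\iota|_\psi)\,\psi(\lambda\tau)\qquad(t\ge\tau).\tag{D.5}$$

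*Proof.* We have $\sup_t\|w^{P,u}_t\|\le C\mathcal Md(u)$. This is immediate for best response, and follows from (D.1) for learning when $u\ge1$. So Lemma 4 applies at date $u$, with $z=w^{P,u}$, with $x=f^u$, and with $j$ the removed part of the prediction. Writing $N=|d|_\psi+|f|_\psi$, we get

$$\sup_{t\ge\tau}|b^u_t-(Bf^u)_t|\le C\big[(\delta+e^{-\rho(\tau-u)})N+|\iota|_\psi\big]\psi(\lambda u)\qquad(u\le\tau).$$

At trimmed dates $u$ the left side is zero.

Take the $L^2$ norm in $u$ with respect to $\lambda e^{-\lambda(\tau-u)}du$, a measure of mass at most one. By (A.3) and $\int_0^\infty\lambda e^{-2\rho s}ds\le C\delta^2$, the result is at most

$$C(\delta N+|\iota|_\psi)\,\psi(\lambda\tau).\tag{D.6}$$

Equation (2.4) now gives $\|w^\tau\|\le C(S+\delta N+|\iota|_\psi)\psi(\lambda\tau)$. Lemma 3(a), applied to the true realized actions, gives the same bound for $\|v^\tau-v^*\|$ once $\lambda\le4\rho$. Absorbing $\delta|d|_\psi$ proves (D.4). For (D.5), subtract the integrated form of (D.3) from (2.3), and use (D.6) and (D.4). ∎

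**D.3. Closing the estimate.** In each application we check that

$$|f-\mathcal Mh|_\psi\le C(\epsilon_0+\delta S+|\iota|_\psi).\tag{D.7}$$

Lemma 2(a) then bounds $S$ by an expression of the same form. For small $\delta$ we absorb $\delta S$ and use (D.4) to obtain

$$S+|d|_\psi\le C(\epsilon_0+|\iota|_\psi).\tag{D.8}$$

We also use that $d$ is continuous while it is small, and slightly beyond. Indeed, the cohorts that revise in a short interval have small mass, so the predicted environments keep a small size. The new plans are then bounded by Lemma 3(b), and dominated convergence applies to (2.4). The distributions are Lipschitz in time.

## APPENDIX E. PROOF OF THEOREM 1: BEST RESPONSE DYNAMIC

**E.1. Stability.** Let $X$ be the space of bounded continuous functions. Uniform stability passes to the limit $K(\infty)$, so we are in the stable case. Take $h^0=0$ and

$$f^\tau_t=h^\tau_t+(x^\tau-h^\tau)_{\max(t,\tau)}.$$

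With this choice, (D.3) is a linear equation for $h$ with bounded, strongly continuous coefficients, so it has a solution. The function $f^\tau$ extends $x^\tau$, and $\|f^\tau-h^\tau\|=\sup_{t\ge\tau}|x^\tau_t-h^\tau_t|$. Thus (D.5) gives (D.7). By (D.8),

$$d(\tau)\le Cd(0)e^{\beta\lambda\tau}$$

as long as $d\le\eta$. If $Cd(0)<\eta$, continuity shows that $d$ never reaches $\eta$. Since $\beta<0$, we have $d(\tau)\to0$. ∎

**E.2. Instability.** Let $K(\omega)$ be unstable and fix any $\lambda>0$. Let $X$ be the $L$-periodic functions, with $L=1/|\omega|$, or $L=1$ if $\omega=0$. Take $\xi$ and $\ell$ from (A.1). Start every cohort at $w^0=\epsilon\xi$ and $v^0=v^*$, and suppose that $d\le\eta$ forever. We reach a contradiction for every $\epsilon>0$, provided that $\eta$ is small.

*Step 1: plans are asymptotically periodic.* By (C.1), $\|b^u\|\le C\eta$, so all plans are uniformly $O(\eta)$. By Lemma 3(a), the environment predicted at date $u$ and its shift by $L$ form an $O(\eta)$-small pair. Their best responses are $b^u_s$ and $b^u_{s+L}$. Put

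$$D_t(\tau)=\sup_{s\ge\tau}e^{-\rho|t-s|}\|w^\tau_{s+L}-w^\tau_s\|.$$

By (C.1), $|b^u_{s+L}-b^u_s|\le C(D_s(u)+e^{-\rho(s-u)})$. The initial plan is periodic, and $e^{-\rho|t-s|}D_s(u)\le D_t(u)$. Averaging over revision dates therefore gives

$$D_t(\tau)^2\le C\lambda\int_0^\tau\big(D_t(u)^2+e^{-2\rho(t-u)}\big)du.$$

By Gronwall's inequality, $D_t(\tau)=O(e^{-\rho t})$ for each fixed $\tau$. Thus $b^u_{t+L}-b^u_t=O(e^{-\rho t})$ for each $u$. Summing these differences shows that $\tilde b^u_t=\lim_nb^u_{t+nL}$ defines an element of $X$, and that $b^u_t-\tilde b^u_t\to0$ as $t\to\infty$.

*Step 2: the periodic parts solve the reduced equation.* Define

$$h^\tau=e^{-\lambda\tau}\epsilon\xi+\int_0^\tau\lambda e^{-\lambda(\tau-u)}\tilde b^u\,du,\qquad q=\tilde b-Bh.$$

These functions are bounded and solve (A.2) on the clock $\lambda\tau$. By (2.3) and dominated convergence, $x^\tau_t-h^\tau_t\to0$ as $t\to\infty$. Let $t\to\infty$ in (C.2), with the equilibrium as the second environment. The boundary term disappears, and we obtain

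$$\|q^\tau\|\le\delta\limsup_{t\to\infty}\|w^\tau_t\|\le\delta\Big(\epsilon+\sup_{u\le\tau}\|\tilde b^u\|\Big).$$

Since $\psi$ is increasing, Lemma 2(a) gives

$$|q|_\psi\le\delta\big(\epsilon+C|h|_\psi+|q|_\psi\big)\le C\delta(\epsilon+|q|_\psi).$$

So $|q|_\psi\le C\delta\epsilon$. Lemma 2(b) now yields $\epsilon|\ell\xi|\le C\delta\epsilon$, which is false for small $\delta$. ∎

## APPENDIX F. PROOF OF THEOREM 2: LEARNING DYNAMIC

**F.1. Averaging.** Take $X=\mathcal T$, and identify its elements with their coefficient matrices. Assume the hypotheses of Lemma 5. Fix $\tau\ge1$ and write $\bar h=\mathcal Mh(\tau)$. Then $f^\tau-\bar h$ is the fit to the path

$$s\mapsto(x^s_s-h^s_s)+(h^s-\bar h)\varphi_s.$$

Since $\int_0^\tau(h^s-\bar h)\,ds=0$, integration by parts gives

$$\int_0^\tau(h^s-\bar h)\varphi_s\varphi_s^\top ds=(h^\tau-\bar h)(G_\tau-\tau I)-\int_0^\tau\dot h^s(G_s-sI)\,ds.$$

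The right side has norm at most $C\int_0^\tau\|\dot h^s\|ds$. By (D.3) and (A.3), $\|\dot h^s\|\le C\lambda S\psi(\lambda s)$. Together with (D.1) and (D.5), this shows that

$$\|f^\tau-\mathcal Mh(\tau)\|\le\frac C\tau\int_0^\tau e^{-\lambda s}|x^0_s-h^0_s|\,ds+C(\delta S+|\iota|_\psi)\,\psi(\lambda\tau).\tag{F.1}$$

For $\tau<1$, the left side is at most $\|h^0\|$. By (A.3), we obtain (D.7), and hence (D.8).

**F.2. Stability.** Since $K(-\omega)=\overline{K(\omega)}$, we are in the stable case. Take $h^0=0$. By (D.8), as long as $d\le\eta$,

$$d(T)\le C\psi(\lambda T)\Big(d(0)+\sup_{s\le T}\frac{\iota(s)}{\psi(\lambda s)}\Big).$$

The weight $\psi$ decreases to zero. By (D.2), the right side is at most $C(d(0)+\sqrt\lambda)$, and it tends to zero as $T\to\infty$. For small $d(0)$ and $\lambda$, therefore, $d$ never reaches $\eta$ and $d(T)\to0$. ∎

**F.3. Instability.** Take $\xi$ and $\ell$ from (A.1). Let $\chi$ be continuous and nondecreasing, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Start every cohort at $w^0=\epsilon\chi\xi$ and $v^0=v^*$.

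Consider the path on which realized actions, forecasts and best responses remain zero until date $1$. Trimming does not change it, so $\iota=0$. Take $h^0=\epsilon\xi$, and suppose that $d\le\eta$ forever. Then $f$ and $h$ are bounded, and (D.8) gives $S\le C\epsilon$. Since $x^0_s=h^0_s$ for $s\ge2$, (F.1) gives

$$\|f^\tau-\mathcal Mh(\tau)\|\le C\epsilon\Big(\frac1{1+\tau}+\delta\psi(\lambda\tau)\Big).$$

By Lemma 2(b),

$$|\ell\xi|\le C\int_0^\infty W(\sigma)\Big(\frac\lambda{\lambda+\sigma}+\delta\psi(\sigma)\Big)d\sigma.$$

The right side does not depend on $\epsilon$, and it tends to zero with $\delta$ and $\lambda$ by dominated convergence. Fix a small $\delta$, the corresponding $\eta$, and then any sufficiently small $\lambda$. We have a contradiction for every $\epsilon>0$. ∎

## APPENDIX G. PROOF OF PROPOSITION 1

Nothing is trimmed here, and $d$ is continuous because best responses are bounded. Suppose that $N=\sup_{[0,T]}d$ is small, and put $E=d(0)+N^2$. All bounds below are uniform in $T$.

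Let $m_\tau$ be the mean type. Let $y_\tau$ be the realized action, averaged over cohorts and uniformly over types, and let $f_\tau=\frac1\tau\int_0^\tau y$. By Lemma 3(a), predicted distributions stay within $CN$ of $v^*$. The mean type predicted at date $u$ therefore solves $\dot m=f_u-m+O(N^2)$, and

$$b^u_t=Z\big(f_u+e^{-(t-u)}(m_u-f_u)\big)+O(N^2).\tag{G.1}$$

By (2.3), $y=Z(h+k)+O(E)$, where $h_0=k_0=0$ and

$$\dot h=f-h,\qquad\dot k=m-f-2k,\qquad\dot m=y-m+O(E),\qquad\tau\dot f=y-f.$$

For fixed $f$, the linear system in $(h,k,m)$ has eigenvalues $-1$ and $-\frac32\pm\sqrt{Z+1/4}$. It is stable because $|Z+\frac14|<\frac94$. At its rest point, $h=f$, $m=y$ and $k=(y-f)/2$. There $y=Zf/(2-Z)$, so $y-f=(-\frac65+\frac85i)f$.

Let $Y$ be the deviation of $(h,k,m)$ from this rest point. Then, for a stable matrix $Q$,

$$\dot Y=QY+O(|\dot f|+E),\qquad\tau\dot f=\big(-\tfrac65+\tfrac85i\big)f+O(|Y|+E).$$

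Taking suprema over $[\tau_1,T]$, variation of constants gives

$$\sup|f|\le C\big(|f_{\tau_1}|+\sup|Y|+E\big),$$

$$\sup|Y|\le C\big(|Y_{\tau_1}|+E\big)+\frac C{\tau_1}\big(\sup|f|+\sup|Y|\big).$$

Fix $\tau_1$ large enough to absorb the last term. On $[0,\tau_1]$, Gronwall's inequality and $|f_\tau|\le\sup_{s\le\tau}|y_s|$ bound all the variables by $CE$. Hence $f$ and $m$ are $O(E)$ on $[0,T]$.

By (G.1), (2.4) and Lemma 3(a), it follows that $N\le C(d(0)+N^2)$. For small $d(0)$, continuity in $T$ gives $N\le2Cd(0)$ for every $T$. The equilibrium is therefore not unstable. ∎
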